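# ON WEIGHTED LEAST SQUARES SOLUTIONS AND THE STABILITY OF ROW ACTION METHODS UNDER TRANSLATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper considers sequential and simultaneous projection methods for finitely many arbitrary closed convex sets in $\mathbb R^n$, with relaxation bounded away from 2. At each step the sets are displaced by translations, which need not be summable. It is proved that all these methods stay bounded under bounded translations if and only if every finite or countable weighted system of boundedly translated copies of the sets has a least squares solution. It is also proved that their stationary points are stable under small translations if and only if the weighted least squares solution sets of such systems are continuous at zero translation. As a consequence, the largest class of convex sets which contains the half spaces and satisfies Meshulam's boundedness theorem is determined.

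**Key words and phrases:** Convex inequalities, weighted least squares, row action methods, non summable errors.

**Classification:** 47H09, 52A20, 65F10, 90C25

---

## 1. Introduction

Let $C_1,\dots,C_m$ be nonempty closed convex subsets of $\mathbb R^n$, which need not have a common point. Write $P_i$ for the orthogonal projection on $C_i$, and put $A_i=I-P_i$, $d_i(x)=\|A_ix\|$. Let $S=\{\lambda\in\mathbb R^m:\lambda\ge 0,\ \sum_i\lambda_i=1\}$. For $\lambda\in S$, the set $F(\lambda)$ of weighted least squares solutions consists of the minimizers of

$$f_\lambda(x)=\sum_{i=1}^m\lambda_i\,d_i(x)^2. \tag{1}$$

We use two facts recorded by Iusem and De Pierro [9]:

$$\text{i) If the sets } C_i \text{ with }\lambda_i>0\text{ intersect, then }F(\lambda)\text{ is their intersection.} \tag{2}$$

$$\text{ii) If }\lambda_i>0,\text{ then }A_i\text{ is constant on }F(\lambda). \tag{3}$$

Those authors represented $F(\lambda)$ as an intersection of translates of the $C_i$, and followed it as the right hand side of a linear system changes. Their motive was that knowledge of $F(\lambda)$ should explain the row action methods used in image reconstruction. We prove two equivalences which bear this out for inexact data.

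Our errors are translations of the sets. For a linear inequality, this is the same as an error in the right hand side. An *$r$-system* $\sigma$ is a finite or countable list of sets $C_{i_j}+t_j$ with $\|t_j\|\le r$, carrying weights $\mu_j>0$ whose sum is 1. A given $C_i$ may occur many times, as when a measurement is repeated, or not at all. Define

$$f_\sigma(x)=\sum_j\mu_j\,d_{i_j}(x-t_j)^2,\qquad A_\sigma x=\sum_j\mu_j\,A_{i_j}(x-t_j). \tag{4}$$

The function $f_\sigma$ is convex with gradient $2A_\sigma$, so its set of minimizers $F(\sigma)$ is the set of zeros of $A_\sigma$. Let $\lambda(\sigma)\in S$ be the vector whose $i$-th entry is the total weight of the translates of $C_i$.

Fix $\omega\in[1,2)$. An *$r$-run* is a sequence

$$x^{k+1}=x^k-\alpha_kA_{\sigma_k}x^k,\qquad 0\le\alpha_k\le\omega, \tag{5}$$

where the $\sigma_k$ are arbitrary finite $r$-systems. It is *sequential* if each $\sigma_k$ consists of one set. The 0-runs include the methods of Kaczmarz and Cimmino, relaxed projections in any order, and the block iterative methods of [1].

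Earlier results on such sequences give sufficient conditions. With exact data, boundedness of sequential runs was proved for hyperplanes by Aharoni, Duchet and Wajnryb [2], for affine subspaces by Meshulam [10], and for polyhedra by Bauschke and Tung [4], who also show that it fails for general convex sets. Affine subspaces of a Hilbert space are treated in [5], and perturbed and string averaging versions in [11].

Convergence in the presence of errors is usually obtained by assuming them summable [6]. Without summability, the closest works are the following two. De Bernardi and Miglierina [7] allow general perturbations of two sets, and obtain convergence when, for instance, the intersection has interior points. Vladimirov [13] proves equicontinuity of sweeping processes on certain regular classes of sets, among them polyhedra with prescribed normals and uniformly strictly convex sets.

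Section 2 contains lemmas on nonexpansive operators. In sections 3 and 4 two results are established, with no assumption on the shape or position of the sets:

i) All runs with bounded errors are bounded if and only if $F(\sigma)\ne\emptyset$ for every $r$ and every $r$-system $\sigma$ (Theorem 1).

ii) All runs which would be stationary with exact data stay close to their starting point under small errors if and only if, for each $\lambda$, the sets $F(\sigma)$ with $\lambda(\sigma)=\lambda$ converge to $F(\lambda)$ as the errors tend to zero (Theorem 2).

The first result determines how far Meshulam's theorem extends in $\mathbb R^n$, even for exact data (Corollary 1). The second gives convergence under errors which merely tend to zero (Corollary 2). In both, the substantial implication goes from the least squares solutions to the runs. The proofs use the finite dimension of the space, and the first result is false for infinite families (Example 2).

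## 2. Some results on perturbed nonexpansive operators

We write $B(z,\rho)$ for a closed ball, $\operatorname{ri}$ for relative interior and $0^+C$ for the recession cone of $C$. A nonempty closed convex set is bounded exactly when its recession cone is $\{0\}$ [12, Th. 8.4]. The projection $P_ix\in C_i$ is characterized by

$$\langle A_ix,\,c-P_ix\rangle\le 0\qquad\forall c\in C_i. \tag{6}$$

Each operator $G=A_\sigma$ is firmly nonexpansive, i.e. $\langle Gx-Gy,x-y\rangle\ge\|Gx-Gy\|^2$. For such $G$ and $0\le\alpha\le2$,

$$\|(x-\alpha Gx)-(y-\alpha Gy)\|^2\le\|x-y\|^2-\alpha(2-\alpha)\|Gx-Gy\|^2. \tag{7}$$

So the distance between two runs with the same $\alpha_k,\sigma_k$ never increases. The first lemma is classical.

**Lemma 1.** Let $0<\alpha\le1$. Then $f_\sigma$ does not increase along the iterates of $I-\alpha A_\sigma$. These iterates either converge to a point of $F(\sigma)$ or are unbounded.

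**Proof:** Since $A_\sigma$ is nonexpansive, $f_\sigma(x-\alpha A_\sigma x)\le f_\sigma(x)-\alpha\|A_\sigma x\|^2$. Hence $A_\sigma x^k\to0$, and any cluster point lies in $F(\sigma)$. By (7), the whole sequence converges to such a point. ■

Both theorems will be proved in the following setting. Let $T_a=I-\omega G_a$ $(1\le a\le p)$, with $G_a$ firmly nonexpansive. For $\delta>0$ let $\mathcal T_a(\delta)$ be a set of nonexpansive operators, and assume

$$\lim_{\delta\to0}\ \sup_{T\in\mathcal T_a(\delta)}\|Tx-T_ax\|=0\qquad\forall x\in\mathbb R^n. \tag{8}$$

For $J\subset\{1,\dots,p\}$, a *$(J,\delta)$-orbit* is a sequence

$$x^{k+1}=\theta_0^kx^k+\sum_{a\in J}\theta_a^k\,T_a^kx^k,\qquad T_a^k\in\mathcal T_a(\delta), \tag{9}$$

where at each step the coefficients are nonnegative with sum 1. When $J=\{1,\dots,p\}$ we speak of a *$\delta$-orbit*.

A point $y$ is *$J$-stable* if the supremum of $\|x^k-y\|$, over all $k$ and all $(J,\delta)$-orbits starting at $y$, tends to 0 with $\delta$. Every point is $\emptyset$-stable. Since the steps (9) are nonexpansive, the $J$-stable points form a closed set.

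Put $J(y)=\{a:T_ay=y\}$. In the next two lemmas $z$ is a common fixed point of $T_1,\dots,T_p$. Separating the operators which fix a point from those which force a decrease near it is a familiar idea for exact data (compare [1,2,10]). Here the errors made by the first group cannot be summed. We absorb them in two auxiliary orbits which suffer the same errors.

**Lemma 2.** Assume that $y$ and $z$ are $J(y)$-stable. For each $\epsilon>0$ there is $\eta>0$ with the following property. If $\delta\le\eta$ and a $\delta$-orbit satisfies

$$\|x^0-y\|\le\eta,\qquad \|x^k-z\|\ge\|y-z\|-\eta\quad(1\le k\le K),$$

then for all $k\le K$

$$\|x^k-y\|\le\epsilon,\qquad \tau_k:=\sum_{l<k}\ \sum_{a\in\{1,\dots,p\}\setminus J(y)}\theta_a^l\le\epsilon .$$

**Proof:** Write $J=J(y)$. By (7) there is $c>0$ with $\|T_ay-z\|\le\|y-z\|-6c$ for all $a\notin J$. We may suppose $\epsilon\le c$. Put $c'=3c+\max_a\|T_ay-y\|$.

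For small $\delta$, (8) gives $\|Ty-T_ay\|\le c$ for all $T\in\mathcal T_a(\delta)$. Then, for $a\notin J$, $T\in\mathcal T_a(\delta)$, $x\in B(y,c)$ and $w\in B(z,c)$,

$$\|Tx-w\|\le\|T_ay-z\|+3c\le\|x-w\|-c,\qquad \|Tx-x\|\le c'. \tag{10}$$

Take $\gamma>0$ with $3\gamma/c\le\epsilon$ and $2\gamma+3\gamma c'/c\le\epsilon$. Choose $\eta\le\gamma$ so that for $\delta\le\eta$, (10) holds and the $(J,\delta)$-orbits from $y$ and from $z$ stay within $\gamma$ of their starting points.

In the steps of the given orbit, replace $T_a^k$ by the identity for all $a\notin J$. Apply the modified steps starting from $y$ and from $z$. This gives $(J,\delta)$-orbits $u^k\in B(y,\gamma)$ and $w^k\in B(z,\gamma)$.

The conclusion is clear for $k=0$. Let $1\le k\le K$ and suppose $x^l\in B(y,\epsilon)$ for $l<k$. Use nonexpansiveness for the terms with $a\in J$, and (10) for the others. Summing over the steps,

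$$\|x^k-w^k\|\le\|x^0-z\|-c\,\tau_k,\qquad \|x^k-u^k\|\le\|x^0-y\|+c'\tau_k. \tag{11}$$

Now $\|x^k-w^k\|\ge\|y-z\|-2\gamma$ and $\|x^0-z\|\le\|y-z\|+\gamma$. So the first inequality gives $\tau_k\le3\gamma/c\le\epsilon$. The second then gives $\|x^k-y\|\le2\gamma+3\gamma c'/c\le\epsilon$. ■

**Lemma 3.** Let $Y$ be closed and $\epsilon>0$. Assume that for each $y\in Y$ with $\|y-z\|=\epsilon$, both $y$ and $z$ are $J(y)$-stable. Then for all small $\delta$ there is no $\delta$-orbit such that, for some $K$,

$$x^0=z,\qquad x^k\in Y\ \ (k<K),\qquad\|x^K-z\|>2\epsilon .$$

**Proof:** Suppose there are such orbits for a sequence $\delta\to0$. In each one let $l<K$ be the last index with $\|x^l-z\|\le\epsilon$.

One step increases the distance to $z$ by at most $\max_a\sup_{T\in\mathcal T_a(\delta)}\|Tz-z\|$, which tends to 0 by (8). So, along a subsequence, the points $x^l$ converge to some $y\in Y$ with $\|y-z\|=\epsilon$.

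We have $\|x^k-z\|>\|y-z\|$ for $l<k\le K$. Hence Lemma 2 eventually applies to $x^l,\dots,x^K$ and gives $\|x^K-y\|\le\epsilon$. Then $\|x^K-z\|\le2\epsilon$, a contradiction. ■

## 3. Some results on $F(\sigma)$ for bounded errors

Call the family $C_1,\dots,C_m$ *solvable* if $F(\sigma)\ne\emptyset$ for every $r$ and every finite or countable $r$-system $\sigma$. Subfamilies of a solvable family are solvable.

Call the family *confined* if for every $r$ there is $M$ such that all $r$-runs satisfy $\|x^k\|\le\|x^0\|+M$ for all $k$. By (7), it is enough that for each $r$ the $r$-runs starting at some one point be uniformly bounded. The empty family counts as confined.

**Lemma 4.** If $\bigcap_i0^+C_i=\{0\}$ and every proper subfamily is confined, then the family is confined.

**Proof:** Fix $r$. We apply section 2 to the runs scaled by a small factor $\delta$. Let $G_i=I-P_{0^+C_i}$ and $z=0$. Let $\mathcal T_i(\delta)$ consist of the operators

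$$x\mapsto x-\omega\,\delta A_\sigma(x/\delta),$$

where $\sigma$ is a finite $r$-system of translates of $C_i$ alone. The $(J,\delta)$-orbits are exactly the $r$-runs of the subfamily $\{C_i\}_{i\in J}$, multiplied by $\delta$.

To check (8), note that $\delta A_\sigma(x/\delta)$ is within $\delta r$ of $x-P_{\delta C_i}x$. For $c\in C_i$, the point $\delta c+P_{0^+C_i}x$ lies in $\delta C_i$. So $P_{\delta C_i}x$ stays bounded as $\delta\to0$, and its cluster points are no farther from $x$ than $P_{0^+C_i}x$. They lie in $0^+C_i$ [12, Th. 8.2], and therefore equal $P_{0^+C_i}x$.

Take $y$ with $\|y\|=1$. Then $J=J(y)=\{i:y\in0^+C_i\}$ is a proper subset of $\{1,\dots,m\}$. So there is $M$ such that all $(J,\delta)$-orbits satisfy $\|x^k\|\le\|x^0\|+\delta M$. In particular $0$ is $J$-stable.

By (6), $\langle A_ix,y\rangle\le0$ for all $x$ and all $i\in J$. So a $(J,\delta)$-orbit starting at $y$ has $\langle x^k,y\rangle\ge1$, whence

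$$\|x^k-y\|^2\le(1+\delta M)^2-1 .$$

Thus $y$ is $J$-stable too. Apply Lemma 3 with $Y=\mathbb R^n$ and $\epsilon=1$. For some $\delta>0$, all $r$-runs starting at $0$ stay in $B(0,2/\delta)$. ■

The next lemma uses least squares solutions to remove the common recession directions.

**Lemma 5.** Assume that $C_1,\dots,C_m$ is solvable. Then there is a subspace $N$, with orthogonal projection $\pi$, such that the sets $D_i=\overline{\pi C_i}$, regarded as subsets of $N$, have these properties:

i) $\bigcap_i0^+D_i=\{0\}$.

ii) The family $D_1,\dots,D_m$ is solvable.

iii) If $D_1,\dots,D_m$ is confined, so is $C_1,\dots,C_m$.

**Proof:** Let $W$ be the convex cone of all sums $\nu_1+\dots+\nu_m$ in which $\langle\nu_i,\cdot\rangle$ is bounded above on $C_i$. Put $N=W\cap(-W)$. By (6), every vector $A_ix$ lies in $W$.

i) Let $v\in N$ belong to all the cones $0^+D_i$, and write $v=\sum_i\nu_i$ as above. Each $\nu_i$ lies in $N$, because $-\nu_i=-v+\sum_{l\ne i}\nu_l\in W$. So $\langle\nu_i,\cdot\rangle$ is bounded above on $D_i$, and $\langle\nu_i,v\rangle\le0$. Adding these inequalities, $\|v\|^2\le0$.

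Before proving ii) and iii), put $\kappa^2=1+\sum_id_i(0)^2$. We claim that for every $\rho>0$ there is a point $z$ with

$$d_i(z)\le\kappa,\qquad A_ix\in N\quad\forall x\in B(z,\rho)\qquad(1\le i\le m). \tag{12}$$

Take a sequence $t_j$ dense in $B(0,\rho)$ and consider

$$\sum_id_i(x)^2+\eta\sum_i\sum_{j\ge1}2^{-j}d_i(x-t_j)^2,$$

with $\eta>0$ so small that the second term is at most 1 at $x=0$. This function is a multiple of some $f_\sigma$, so it has a minimizer $z$. Comparison with $x=0$ gives $d_i(z)\le\kappa$.

The gradient vanishes at $z$. So a series with positive coefficients in all the vectors $A_iz$, $A_i(z-t_j)$ has sum zero. Let $Q\subset W$ be the cone of finite nonnegative combinations of these vectors.

If $Q$ were smaller than its linear span, some $e\ne0$ in that span would satisfy $\langle e,\cdot\rangle\ge0$ on $Q$. The vanishing series would then force $e\perp Q$, which is absurd. So $Q$ is a subspace, and $Q\subset N$. By continuity of $A_i$, (12) follows.

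The set of points of $N$ within distance $\kappa$ of every $D_i$ is bounded, by i). So $\|\pi z\|\le\kappa'$, with $\kappa'$ independent of $\rho$.

Let $\hat A_i=I-P_{D_i}$ on $N$. If $A_ix\in N$, then $\pi x-\pi P_ix=A_ix$, and (6) gives $\langle A_ix,u-\pi P_ix\rangle\le0$ for all $u\in D_i$. Hence

$$A_ix=\hat A_i\pi x\qquad\forall x\in B(z,\rho). \tag{13}$$

ii) Consider an $r$-system of sets $D_{i_j}+t_j$ in $N$, with objective function $\hat f$. Let $f$ be the objective function of the sets $C_{i_j}+t_j$ with the same weights, and let $x^*$ minimize $f$. Clearly $\hat f(\pi x^*)\le f(x^*)$.

Given $u\in N$, take $z$ as in (12) for $\rho=\|u\|+\kappa'+r+1$, and put $x=z+u-\pi z$. By (13), $f(x)=\hat f(u)$. So $\hat f(\pi x^*)\le\hat f(u)$, and $\pi x^*$ minimizes $\hat f$.

iii) Given $r>0$, let $M$ be the corresponding constant for the $D_i$. Take $z$ as in (12) for $\rho=2\kappa'+M+r$. Let $x^k$ be an $r$-run starting at $z$. Let $u^k$ be the run of the $D_i$ starting at $\pi z$, with the same weights and relaxation parameters and with the translations projected on $N$.

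Then $\|u^k-\pi z\|\le2\kappa'+M=\rho-r$. By (13) and induction on $k$, we get $x^k=z+u^k-\pi z$. So every $r$-run starting at $z$ stays in $B(z,\rho)$. ■

We can now prove the first equivalence.

**Theorem 1.** For nonempty closed convex sets $C_1,\dots,C_m\subset\mathbb R^n$ the following are equivalent:

i) For every $r$, every finite or countable $r$-system has a least squares solution.

ii) For every $r$ there is $M$ such that every finite $r$-system has a least squares solution of norm at most $M$.

iii) For every $r$, every sequential $r$-run is bounded.

iv) For every $r$ there is $M$ such that every $r$-run satisfies $\|x^k\|\le\|x^0\|+M$ for all $k$.

**Proof:** i) ⇒ iv). Use induction on $m$, for all dimensions at once, starting from the empty family. Take the sets $D_i$ of Lemma 5. Their proper subfamilies are solvable, hence confined. By Lemma 4 the whole family $D_1,\dots,D_m$ is confined. Now apply Lemma 5.iii).

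iv) ⇒ iii) is immediate.

iii) ⇒ ii). Suppose ii) fails for $r$. Given a point $x$ and a number $M$, take a finite $r$-system $\sigma$ with $F(\sigma)\cap B(0,M)=\emptyset$. Take $\alpha\in(0,1]$ with $\alpha^2f_\sigma(x)\le1$. By Lemma 1, the iterates of $I-\alpha A_\sigma$ starting at $x$ reach a point outside $B(0,M)$.

Split the step from an iterate $y$ as

$$y_0=y,\qquad y_j=y_{j-1}-\alpha\mu_jA_{i_j}(y-t_j).$$

Then $y_j$ is a relaxed projection of $y_{j-1}$ on $C_{i_j}+t_j+(y_{j-1}-y)$. Also $\|y_{j-1}-y\|\le\alpha f_\sigma(y)^{1/2}\le1$. So a piece of a sequential $(r+1)$-run leads from $x$ out of $B(0,M)$. Joining such pieces for $M=1,2,\dots$ contradicts iii).

ii) ⇒ i). Let $\sigma^\nu$ be the finite truncations of a countable $r$-system $\sigma$, with normalized weights. Then $A_{\sigma^\nu}\to A_\sigma$ uniformly on bounded sets. By ii) there is a bounded sequence $z_\nu\in F(\sigma^\nu)$, and its cluster points are zeros of $A_\sigma$. ■

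Say that a nonempty closed convex set $C$ has *bounded lifts* if for every subspace $L$ and every $r$ there is $M$ with the following property: whenever $\|t\|\le r$ and $C\cap(L+t)\neq\emptyset$, this intersection meets $B(0,M)$.

By Hoffman's bound [8], polyhedra have bounded lifts, and so do their sums with compact convex sets. The same holds for the epigraph of any finite convex function of superlinear growth. Indeed, if $L$ contains the vertical direction, one can use the point of the graph on the vertical line through $t$. Otherwise $C\cap(L+B(0,r))$ is bounded.

**Corollary 1.**

i) Every finite family of sets with bounded lifts satisfies the conditions of Theorem 1.

ii) If $C$ does not have bounded lifts, then some family consisting of $C$ and at most $2n$ half spaces has an unbounded sequential run with exact data and $\alpha_k\le1$.

**Proof:** i) We prove solvability by induction on $n$, the case $n=0$ being trivial. Take an $r$-system $\sigma$ and discard the sets which do not occur in it. If the others have no common recession direction, $f_\sigma$ has bounded level sets and attains its minimum.

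Otherwise let $v$ be a common recession direction of norm 1, and let $\pi$ be the projection on $v^\perp$. Taking $L=\mathbb Rv$ shows that bounded subsets of $\pi C_i$ are images of bounded subsets of $C_i$. So $\pi C_i$ is closed. Taking the subspaces $L$ which contain $v$ shows that $\pi C_i$ has bounded lifts in $v^\perp$.

By induction, the objective function $\hat f$ of the projected system has a minimizer $u$. The projections $p_j$ of $u-\pi t_j$ on $\pi C_{i_j}$ form a bounded set. So there is $s_0$ with $p_j+sv\in C_{i_j}$ for all $j$ and all $s\ge s_0$. For $s=s_0+r$ and any $x$,

$$f_\sigma(u+sv)\le\hat f(u)\le\hat f(\pi x)\le f_\sigma(x).$$

ii) There are a subspace $L$, a number $r$ and vectors $t_\nu\in B(0,r)$ such that $C\cap(L+t_\nu)$ is nonempty and misses $B(0,\nu)$. Take an orthonormal basis $\{e_l\}$ of $L^\perp$ and the half spaces $\langle e_l,x\rangle\ge r$, $\langle e_l,x\rangle\le-r$.

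A relaxed projection with $\alpha\le 1$ on one of these half spaces can give $\langle e_l,x\rangle$ any prescribed value in $[-r,r]$, and it moves $x$ only along $e_l$. So finitely many such steps reproduce the projection on $L+t_\nu$.

Alternating projections on two intersecting closed convex subsets of $\mathbb R^n$ converge to a common point. Applied to $C$ and $L+t_\nu$, they leave $B(0,\nu)$ after finitely many steps. Do this for $\nu=1,2,\dots$ in turn. ■

So the sets with bounded lifts form the largest class which contains the half spaces and in which every finite family has bounded products of relaxed projections.

**Example 1.** Repeated copies cannot be left out of Theorem 1. Take $m=1$ and $C_1=\{(a,b):|a|<1,\ b\ge(1-a^2)^{-1}\}$. Systems consisting of a single translate satisfy the bound in ii). But the two sets $C_1\pm(1,0)$ are disjoint and at distance zero, so i) fails and some sequential run with bounded errors is unbounded.

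**Example 2.** Theorem 1 fails for infinite families, already in the plane. Let $C_0=\{(a,b):a\ge0,\ 0\le b\le\sqrt a\}$, and let $C_\phi$ be its rotation by the angle $\phi\in(-\pi,\pi]$. For $\ell\ge0$, the projection of $(\ell,0)$ on $C_0+(0,1)$ is $(\ell,1)$. By rotation, there is a sequential 1-run with $\|x^k\|^2=k$.

Yet ii) holds. Given $r$, choose $z$ and $\phi_0>0$ with $B(z,r)\subset C_\phi$ for $|\phi|\le\phi_0$. For all large $\ell$, the point $y=(\ell,0)$ is at distance at least $\|z\|+2r$ from every other $C_\phi$. All the sets contain $0$. So $z$ is at least as close as $y$ to each $C_\phi+t$ with $\|t\|\le r$. By rotation, the objective functions of all $r$-systems attain their minima in one fixed ball.

## 4. Some results on $F(\lambda)$ for small errors

Say that $F(\lambda)$ is *continuous* if for every $z\in F(\lambda)$ and $\epsilon>0$ there is $\delta>0$ such that $F(\sigma)$ meets $B(z,\epsilon)$ for all finite $\delta$-systems $\sigma$ with $\lambda(\sigma)=\lambda$. For such systems

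$$\Big\|A_\sigma x-\sum_i\lambda_iA_ix\Big\|\le\delta\qquad\forall x. \tag{14}$$

So limits of points of $F(\sigma)$, as $\delta\to0$, always lie in $F(\lambda)$. Continuity therefore means that $F(\sigma)\to F(\lambda)$ in the sense of Painlevé and Kuratowski.

Say that $F(\lambda)$ is *cylindrical* if each $z\in\operatorname{ri}F(\lambda)$ has a neighborhood on which $A_ix$ is orthogonal to $F(\lambda)-z$, for all $i$ with $\lambda_i>0$. Both properties hold vacuously when $F(\lambda)=\emptyset$.

**Lemma 6.** If $F(\lambda)$ is continuous, it is cylindrical.

**Proof:** Write $F=F(\lambda)$, $q=\dim F$, and let $z\in\operatorname{ri}F$. Choose a $q$-dimensional simplex with vertices $z_0,\dots,z_q\in F$ and with $z$ in its relative interior. Choose $\epsilon>0$ so that $z$ is in the convex hull of any points $z'_l\in F\cap B(z_l,\epsilon)$, $0\le l\le q$. Let $\delta$ be given by continuity for this $\epsilon$ and all the $z_l$.

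Fix $i$ with $\lambda_i>0$ and $t\in B(0,\delta)$. Move a weight $\eta\in(0,\lambda_i)$ from $C_i$ to $C_i+t$. The resulting system has objective function

$$f_\lambda+\eta h,\qquad h(x)=d_i(x-t)^2-d_i(x)^2,$$

and it has minimizers $z_l^\eta\in B(z_l,\epsilon)$. For $x\in F$,

$$0\le f_\lambda(z_l^\eta)-f_\lambda(x)\le\eta\,\big(h(x)-h(z_l^\eta)\big).$$

So a cluster point $z_l'$ of $z_l^\eta$, as $\eta\to0$, lies in $F$ and minimizes $h$ on $F$.

By (3), $d_i$ is constant on $F$. Hence all the $z_l'$ minimize the convex function $d_i(\cdot-t)^2$ on $F$, and so does $z$. Since $z\in\operatorname{ri}F$, the gradient $2A_i(z-t)$ is orthogonal to $F-z$. ■

Let $\Lambda\subset S$ be a polytope, to be thought of as the weights which a method may use. Cimmino's method corresponds to $\Lambda=\{\lambda\}$, and unrestricted control to $\Lambda=S$. For $z\in\mathbb R^n$ put

$$\Lambda_z=\{\lambda\in\Lambda:z\in F(\lambda)\}=\Big\{\lambda\in\Lambda:\sum_i\lambda_iA_iz=0\Big\}.$$

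These are the admissible weights which leave $z$ at rest when the data are exact. If $z$ lies in all the $C_i$, then $\Lambda_z=\Lambda$.

Fix $z$ with $\Lambda_z\ne\emptyset$, and let $\lambda^1,\dots,\lambda^p$ be the vertices of the polytope $\Lambda_z$. We apply section 2 with

$$G_a=\sum_i\lambda_i^aA_i,\qquad \mathcal T_a(\delta)=\{I-\omega A_\sigma:\ \sigma\text{ a finite }\delta\text{-system},\ \lambda(\sigma)=\lambda^a\}.$$

Condition (8) follows from (14).

Every $\delta$-run with all $\lambda(\sigma_k)\in\Lambda_z$ is a $\delta$-orbit. To see this, write $\lambda(\sigma)=\sum_a\beta_a\lambda^a$ as a convex combination. For $\beta_a>0$, form $\sigma^a$ from $\sigma$ by multiplying each $\mu_j$ by $\lambda^a_{i_j}/\lambda(\sigma)_{i_j}$ and dropping null terms. Then $\lambda(\sigma^a)=\lambda^a$ and $A_\sigma=\sum_a\beta_aA_{\sigma^a}$. So (5) takes the form (9), with $\theta_a=\alpha\beta_a/\omega$.

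Put $F_J=\bigcap_{a\in J}F(\lambda^a)$, with $F_\emptyset=\mathbb R^n$.

**Lemma 7.** If $F(\lambda)$ is cylindrical for all $\lambda\in\Lambda$, then for each $J$ every point of $F_J$ is $J$-stable.

**Proof:** Use induction on the cardinal of $J$, the case $J=\emptyset$ being trivial. Let $\lambda\in\Lambda$ be the average of the $\lambda^a$, $a\in J$. The functions $f_{\lambda^a}$ have the common minimizer $z$, so $F_J=F(\lambda)$. Since the $J$-stable points form a closed set, it is enough to consider $w\in\operatorname{ri}F_J$.

Put $Y=w+(F_J-w)^\perp$. Take any $\epsilon>0$ so small that $A_ix\perp F_J-w$ for $x\in B(w,3\epsilon)$ and $\lambda_i>0$. For $\delta\le\epsilon$, a $(J,\delta)$-orbit starting at $w$ then remains in $Y$ until it leaves $B(w,2\epsilon)$.

Let $y\in Y$ with $\|y-w\|=\epsilon$. Then $y\notin F_J$, so $J'=\{a\in J:T_ay=y\}$ is a proper subset of $J$. Both $y$ and $w$ lie in $F_{J'}$, so they are $J'$-stable by induction.

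Apply Lemma 3 to the operators indexed by $J$, with $w$ in place of $z$. For small $\delta$, no $(J,\delta)$-orbit starting at $w$ leaves $B(w,2\epsilon)$. ■

**Theorem 2.** For nonempty closed convex sets $C_1,\dots,C_m\subset\mathbb R^n$ and a polytope $\Lambda\subset S$, the following are equivalent:

i) $F(\lambda)$ is continuous for every $\lambda\in\Lambda$.

ii) $F(\lambda)$ is cylindrical for every $\lambda\in\Lambda$.

iii) For every $z\in\mathbb R^n$ and $\epsilon>0$ there is $\delta>0$ such that each $\delta$-run with all $\lambda(\sigma_k)\in\Lambda_z$ satisfies

$$\|x^k-z\|\le\|x^0-z\|+\epsilon\qquad\forall k .$$

**Proof:** i) ⇒ ii) is Lemma 6.

ii) ⇒ iii). Lemma 7 with $J=\{1,\dots,p\}$ gives the inequality for $x^0=z$. The general case follows from (7).

iii) ⇒ i). Let $\lambda\in\Lambda$, $z\in F(\lambda)$, and let $\sigma$ be a finite $\delta$-system with $\lambda(\sigma)=\lambda$. The iterates of $I-A_\sigma$ starting at $z$ stay in $B(z,\epsilon)$. By Lemma 1 they converge to a point of $F(\sigma)$. ■

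**Corollary 2.** Assume the conditions of Theorem 2. Consider a sequence (5) in which $\sigma_k$ is a $\delta_k$-system, $\delta_k\to0$, and all $\lambda(\sigma_k)$ lie in one set $\Lambda_z$. Then $x^k$ converges. Moreover:

i) If $\Lambda=\{\lambda\}$ and $\sum_k\alpha_k=\infty$, the limit lies in $F(\lambda)$.

ii) If $\Lambda=S$, $z\in\bigcap_iC_i$ and $\sum_k\alpha_k\lambda(\sigma_k)_i=\infty$ for each $i$, the limit lies in $\bigcap_iC_i$.

**Proof:** Given $\epsilon>0$, Theorem 2.iii) yields $\|x^k-z\|\le\|x^l-z\|+\epsilon$ for all large $l$ and all $k\ge l$. So $\|x^k-z\|$ has a finite limit, which equals $\|y-z\|$ for any cluster point $y$.

By Lemma 7, $y$ and $z$ are $J(y)$-stable. Apply Lemma 2, with $K$ arbitrary, from a late index at which $x^l$ is close to $y$. From that index on the sequence stays in $B(y,\epsilon)$, so $x^k\to y$.

The same lemma gives $\sum_k\theta_a^k<\infty$ whenever $y\notin F(\lambda^a)$. This proves i) and ii). ■

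Condition ii) of Theorem 2 is often easy to check. It holds for a given $\lambda$ if $F(\lambda)$ is a singleton. It holds for all $\lambda$ if the sets $\operatorname{ri}C_i$ have a common point, because then $\operatorname{ri}F(\lambda)\subset\operatorname{ri}C_i$ for $\lambda_i>0$.

It also holds for all $\lambda$ if each $C_i$ is *locally nonconical* [3]. This means that whenever $c,\,c+d\in C_i$, one has $c'+d/2\in C_i$ for all $c'\in C_i$ near $c$. Polyhedra, strictly convex sets and their finite intersections are of this kind. To verify the condition, let $z\pm d\in F(\lambda)$ and $\lambda_i>0$. By (3), $P_iz\pm d\in C_i$. So $P_ix\pm d/2\in C_i$ for $x$ near $z$, and (6) gives $A_ix\perp d$. This special case is close to the result of [13].

For cones the two theorems coincide, so that boundedness also has a geometric test.

**Corollary 3.** If the $C_i$ are closed convex cones, the conditions of Theorem 1 are equivalent to those of Theorem 2 with $\Lambda=S$. When they hold, there is $M$ such that $\|x^k\|\le\|x^0\|+Mr$ for every $r$ and every $r$-run.

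**Proof:** Theorem 2.iii) at $z=0$ gives the stated bound by scaling, and hence Theorem 1.iv).

Conversely, Theorem 1.ii) and scaling give $M$ such that $F(\sigma)$ meets $B(0,M\delta)$ for every finite $\delta$-system $\sigma$. Let $z\in F(\lambda(\sigma))$. By (2), $z$ lies in every cone which occurs in $\sigma$. So $f_\sigma(x+z)\le f_\sigma(x)$ for all $x$, and $F(\sigma)$ meets $B(z,M\delta)$. ■

**Example 3.** Let $C_1=\{(a,b,c):a,c\ge0,\ b^2\le ac\}$, the cone of positive semidefinite $2\times2$ matrices, and let $C_2$ be the $a$-axis. For $s>0$, the line $C_2+(0,s,s^3)$ meets $C_1$ exactly where $a\ge1/s$. By Lemma 1, Cimmino's method is unbounded if $s$ decreases to 0 slowly enough. So consistency and vanishing errors alone do not give the conclusion of Corollary 2.

Geometrically, Theorem 2 says that small errors can build up only where some set fails to be a cylinder along one of the solution sets. Observe that both theorems also apply to additive errors. Suppose $e^k$ is added to the $k$-th step of an exact run, and put $s^k=\sum_{l<k}e^l$. For any fixed vector $s$, the sequence $x^k-s^k+s$ is then a run with translations $s-s^k$. Under the conditions of Theorem 1, bounded partial sums $s^k$ therefore give bounded iterates. Under those of Corollary 2, convergence of $\sum_k e^k$ gives convergence of the iterates, even when the series does not converge absolutely.

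## References

[1] R. AHARONI and Y. CENSOR: Block-iterative projection methods for parallel computation of solutions to convex feasibility problems. Linear Algebra Appl. 120: 165-175 (1989).

[2] R. AHARONI, P. DUCHET and B. WAJNRYB: Successive projections on hyperplanes. J. Math. Anal. Appl. 103: 134-138 (1984).

[3] C.A. AKEMANN, G.C. SHELL and N. WEAVER: Locally nonconical convexity. arXiv:math/0005194 (2000).

[4] H.H. BAUSCHKE and TRAN THANH TUNG: On a result by Meshulam. arXiv:2506.22553 (2025).

[5] H.H. BAUSCHKE and TRAN THANH TUNG: Extending Meshulam's result on the boundedness of orbits of relaxed projections onto affine subspaces from finite to infinite-dimensional Hilbert spaces. arXiv:2602.00544 (2026).

[6] P.L. COMBETTES: Quasi-Fejérian analysis of some optimization algorithms. In: Inherently Parallel Algorithms in Feasibility and Optimization and their Applications. Elsevier, Amsterdam, 115-152 (2001).

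[7] C.A. DE BERNARDI and E. MIGLIERINA: Regularity and stability for a convex feasibility problem. arXiv:2007.12486 (2020).

[8] A.J. HOFFMAN: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards 49: 263-265 (1952).

[9] A.N. IUSEM and A.R. DE PIERRO: On the set of weighted least squares solutions of systems of convex inequalities. Comment. Math. Univ. Carolinae 25: 667-678 (1984).

[10] R. MESHULAM: On products of projections. Discrete Math. 154: 307-310 (1996).

[11] D. REEM and Y. CENSOR: On the boundedness of infinite products of relaxed projections: perturbations resilience and dynamic string-averaging. arXiv:2607.25797 (2026).

[12] R.T. ROCKAFELLAR: Convex Analysis. Princeton Univ. Press, Princeton (1970).

[13] A. VLADIMIROV: Equicontinuous sweeping processes. Discrete Contin. Dyn. Syst. Ser. B 18: 565-573 (2013).
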